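\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Tr}{{\rm Tr}\,}
\newcommand{\Pf}{{\rm Pf}}
\newcommand{\HH}{\mathbb H}
\newcommand{\ii}{\mathbf i}
\newcommand{\ve}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\hs}[1]{\|#1\|_{\rm HS}}

\begin{document}
\title[LEFT EIGENVALUES OF QUATERNION WIGNER MATRICES]{A LIMIT LAW FOR THE LEFT EIGENVALUES OF LARGE RANDOM QUATERNION SELF-DUAL HERMITIAN MATRICES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The semicircular law describes the $n$ right eigenvalues of a random quaternion self-dual Hermitian matrix $S$. We find the limiting distribution of its left eigenvalues, the quaternions $\lambda$ with $Sx=\lambda x$, when the real components of the off-diagonal entries are i.i.d. If the entries have suitably smooth densities and all moments, there are $(1/8+o_p(1))n^2$ left eigenvalues. They fill a four-dimensional ellipsoid with an explicit density, and the convergence has a polynomial rate. If the components have only six moments and take at least three values, so that discrete laws are allowed, the same law holds in the bulk, provided that eigenvalues in one cube of side $n^{-1/2-\gamma}$ are counted once ($\gamma>0$ small).
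\end{abstract}
\maketitle

\section{Introduction and Main results}

Of the three classical symmetry classes of random matrices, the symplectic class is the only one with noncommuting scalars. Let $\HH$ be the quaternions, with basis $\ii_0=1,\ii_1,\ii_2,\ii_3$. Write $\lambda=\Re\lambda+\Im\lambda$, with $\Im\lambda$ in the span of $\ii_1,\ii_2,\ii_3$. A quaternion matrix $S$ is self-dual Hermitian if $S_{kj}=\bar S_{jk}$. It has two eigenvalue problems, $Sx=x\lambda$ and $Sx=\lambda x$, whose solutions $\lambda$ are the \emph{right} and the \emph{left} eigenvalues.

The $n$ right eigenvalues are real. They are the eigenvalues of the $2n\times2n$ complex form of $S$. For independent entries, Yin, Bai and Hu \cite{YBH,YBH2} proved the semicircular law and the convergence of the extreme eigenvalues. Yin and Bai \cite{YB} obtained the rate $O(n^{-1/2})$ for the expected spectral distribution under six moments. For ordinary Wigner matrices the optimal rate $O(n^{-1})$ is now known under slightly more than four moments \cite{GT,GNTT}.

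Much less is known about left eigenvalues. The real ones are the right eigenvalues, but even a Hermitian matrix can have others. Wood \cite{Wo} showed that every quaternion matrix has a left eigenvalue, and Zhang \cite{Zh} asked how many there are. Huang and So \cite{HS} settled the case $n=2$. Sebek \cite{Se} surveys the subject and computes examples with more than $n$ isolated left eigenvalues. The published limit theorems that we know of, including the non-Hermitian one in \cite{BC}, concern right eigenvalues.

In this paper we find the counterpart of the semicircular law for the left spectrum. Let $S_n=n^{-1/2}(y_{jk})_{n\times n}$ be self-dual Hermitian and suppose:
\begin{itemize}
\item[(i)] $y_{jk}=\frac12\sum_{\alpha=0}^3\xi_{jk}^{(\alpha)}\ii_\alpha$ for $j<k$. The $\xi_{jk}^{(\alpha)}$ and the $y_{jj}$ are independent copies of real variables $\xi$ and $\xi_0$ respectively, whose laws do not depend on $n$.
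\item[(ii)] $\E\xi=\E\xi_0=0$, $\E\xi^2=1$ and $\E\xi_0^2>0$.
\item[(iii)] $\E\xi^6<\infty$ and $\E|\xi_0|^3<\infty$.
\end{itemize}
Put $v(\lambda)^2=1-(\Re\lambda)^2/4-|\Im\lambda|^2$. On the ellipsoid $\mathcal E=\{v^2>0\}$ define
\begin{equation}\label{law}
\mu(d\lambda)=\frac1{4\pi^2}\,\frac{\big(1-(\Re\lambda)^2/4-|\Im\lambda|^2\big)^{3/2}}{|\Im\lambda|}\,d\lambda .
\end{equation}
The mass of $\mu$ is $\frac1{5\pi}\int_{-2}^2(1-a^2/4)^{5/2}da=\frac18$. Let $N_n(\Omega)$ be the number of left eigenvalues of $S_n$ in $\Omega$.

\begin{thm}\label{mth1}
Assume (i) and (ii). Suppose that $\xi$ and $\xi_0$ have all moments, and positive $C^\infty$ densities $p$ with $\int|p^{(k)}/p|^mp<\infty$ for all $k,m$. Then for large $n$ the left spectrum is almost surely finite, and there is an absolute constant $c>0$ such that
$$\sup_\Omega\E\big|n^{-2}N_n(\Omega)-\mu(\Omega)\big|=O(n^{-c}),$$
the supremum being over all Borel sets $\Omega\subset\HH$. In particular $S_n$ has $n^2/8+O_p(n^{2-c})$ left eigenvalues.
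\end{thm}

Neighbouring left eigenvalues are thus about $n^{-1/2}$ apart. For general entries we count them at a resolution finer than this spacing. Tile $\HH$ by a grid of cubes of side $n^{-1/2-\gamma}$, called \emph{boxes}. For a union $\Omega$ of boxes, let $N_n^\gamma(\Omega)$ be the number of its boxes that contain a left eigenvalue.

\begin{thm}\label{mth2}
Assume (i)--(iii), and that the support of $\xi$ has at least three points. There is an absolute $\gamma_0>0$ with the following property. For $0<\gamma\le\gamma_0$ there is $c=c(\gamma)>0$ such that, for every compact $\Omega_0\subset\mathcal E\setminus\mathbb R$,
$$\sup_{\Omega}\E\big|n^{-2}N_n^\gamma(\Omega)-\mu(\Omega)\big|=O(n^{-c}),$$
the supremum being over unions of boxes contained in $\Omega_0$. In particular $S_n$ has at least $(1/8-o_p(1))n^2$ left eigenvalues.
\end{thm}

\begin{remark}\rm
Condition (iii) is the moment condition of \cite{YB}. That paper needs no assumption on the covariance of the four components. Here some assumption is necessary, since a real symmetric matrix has only real left eigenvalues. We do not treat two-point laws. For non-smooth entries we do not bound the number of eigenvalues inside one box. The exponents $c$ are not optimized.
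\end{remark}

Both theorems rest on the following result for deformations of the Gaussian symplectic ensemble (GSE). Bulk points are defined in Section 2, and the deterministic function $\varrho_A$ in \eqref{rhoA}.

\begin{thm}\label{mth3}
Let $\tau=n^{-\kappa}$ with $\kappa>0$ small enough, and let $3\le L\le1/\tau$. Let $A$ be deterministic and self-dual Hermitian with $\|A\|\le L$, and let $G$ be a GSE matrix. For every Borel set $\Omega$ of bulk points, the number $N(\Omega)$ of left eigenvalues of $A+G$ in $\Omega$ satisfies
$$\E\Big|n^{-2}N(\Omega)-\int_\Omega\varrho_A\Big|\le(L+\log n)^C\tau^{1/2}$$
for large $n$, where $C$ is an absolute constant.
\end{thm}

We use a Kac--Rice formula in both null vectors of $A+G-\lambda$. Its constant is never computed directly. We find it by applying the same formula to a rank-one pencil, which has exactly one root. Conditioned on a first eigenvalue, the same comparison bounds the pair correlation. A local B\'ezout bound handles the edge, the real axis and close pairs.

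Several tools are borrowed. Counting eigenvalues by integrating over eigenvectors follows \cite{EKS,Fy}. Gaussian divisible ensembles were exploited in \cite{Jo}, and were combined with determinant dualities for non-Hermitian matrices in \cite{MO}. The GSE--GOE duality is of the type found in \cite{BH}. The reverse heat flow is from \cite{EPRSY}. Four-moment comparison is from \cite{TV1,TV2}, and its use for events of very small probability is in the spirit of \cite{KY}.

\section{Main Tools and some lemmas}

We regard $\HH^n$ as a right vector space and identify $\lambda$ with $\lambda I$. Put $|X|^2=X^*X$ and $\av X=n^{-1}\Re\,\tr X$. By $\det X\ge0$ we mean the determinant of the complex form of $X$. Thus $\det(I+ef^*)=|1+f^*e|^2$, and $X$ has determinant $(\det X)^2$ as a map of $\mathbb R^{4n}$. A \emph{standard} Gaussian vector is isotropic with $\E|\zeta|^2=1$.

The matrix $G$ has density proportional to $\exp(-n\Re\,\tr G^2)$. With $A,L,\tau$ as in Theorem \ref{mth3}, put
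$$W=A+G,\qquad K=L+\log n,\qquad\mathcal G=\{\|W-A\|\le3\}.$$
Constants $c,C$ and bounds on ranks do not depend on $\kappa$, which is chosen last. We write $a\lesssim b$ for $|a|\le\tau^{-C}b$, and $a\asymp b$ for $a\lesssim b\lesssim a$. The letter $\ve$ denotes any quantity $O(n^{-c})$, so $\tau^{-C}\ve$ is again $\ve$. \emph{Negligible} means $O(n^{-D})$ for every $D$. An event is \emph{overwhelming} if its complement has negligible probability, as is the case for $\mathcal G$.

For $\lambda\in\HH$ and $s\in\mathbb R$ define
$$\Phi(\lambda)=\max_{u\ge0}\big\{\av{\log(|A-\lambda|^2+u)}-u\big\},\qquad\varphi_\lambda(s)=\Phi(\lambda+s)+s^2,$$
and $\phi(\lambda)=\min_s\varphi_\lambda(s)$. The maximizer $u(\lambda)$ is unique, $\Phi$ is $C^1$, and $\varphi_\lambda(s)\ge s^2-1$. Let $g$ minimize $\varphi_\lambda$ and put
\begin{gather*}
b=|\Im\lambda|,\qquad Y=A-\lambda-g,\qquad\eta=u(\lambda+g)^{1/2},\\
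P=Y^*Y+\eta^2,\qquad\tilde P=YY^*+\eta^2,\qquad\ell(h)=-2\av{P^{-1}Y^*h}.
\end{gather*}
Stationarity gives
\begin{equation}\label{saddle}
\av{YP^{-1}}=g,\qquad\av{P^{-1}}\le1\ \text{ with equality if }\eta>0 .
\end{equation}
Hence $\eta,|g|\le1$. Replacing $\lambda$ by $\bar\lambda$ exchanges $P$ and $\tilde P$. We call $\lambda$ a \emph{bulk point} if $|\lambda|\le4L$, $b\ge\tau$ and $\eta\ge\tau$. Two bulk points are \emph{separated} if $|\Im\lambda_1\pm\Im\lambda_2|\ge\tau$ for both signs.

Conditioning on eigenvectors produces matrices $B+\Pi G\Pi$, where $B$ is deterministic and $\Pi$ is an orthogonal projection with kernel $\mathcal U$. The pair $(B,\Pi)$ is \emph{near} $\lambda$ if $\dim\mathcal U$ and the rank of $B-(A-\lambda)$ are bounded, and $\|B\|\lesssim1$. It is \emph{admissible} if moreover $|Bu|\gtrsim|u|$ and $|B^*u|\gtrsim|u|$ on $\mathcal U$.

\subsection{Some auxiliary lemmas: Part I}

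\begin{lemma}[Theorem 4.7 and Lemma B.1 in \cite{AEKN}]\label{kron}
Let $X_1,\dots,X_4$ be independent complex Hermitian matrices with independent centered entries, such that $\sum_k\E|x_{jk}|^2=1$ and $\E|x_{jk}|^p\le C_pn^{-p/2}$ for all $p$. Let $\alpha_0,\dots,\alpha_4$ be Hermitian matrices of fixed size and bounded norm. Put $\mathbf H=\alpha_0\otimes I+\sum\alpha_j\otimes X_j$, and define $\mathbf h$ in the same way from free standard semicircular elements. For an absolute $c>0$ the following hold overwhelmingly. The spectrum of $\mathbf H$ lies within $n^{-c}$ of that of $\mathbf h$. For $n^{-c}\le u\le1$, the normalized partial traces of $(\mathbf H-iu)^{-1}$ and $(\mathbf h-iu)^{-1}$ differ by at most $n^{-c}$.
\end{lemma}

\begin{lemma}[\cite{CW}]\label{cw}
If $p\ge0$ is a nonzero polynomial of degree $d$ in Gaussian variables, then $\PP(p\le a\E p)\le Cd\,a^{1/d}$.
\end{lemma}

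Let $\mathsf J$ be the symplectic form on $\mathbb C^{2n}$. The dual of a complex matrix is $B^D=\mathsf J^{-1}B^T\mathsf J$, which equals $B^*$ if $B$ is a quaternion matrix. On $\mathbb C^{2n}\otimes\mathbb C^d$ we use the form $\mathsf J\otimes I$. If $\mathcal B=\mathcal B^D$, let $\Pf\,\mathcal B$ be the Pfaffian of $(\mathsf J\otimes I)\mathcal B$, normalized by $\Pf\,I=1$.

\begin{lemma}\label{dual}
Let $Q$ be a real symmetric $d\times d$ matrix with density proportional to $\exp(-\frac n2\tr Q^2)$. For self-dual $\mathcal B$,
$$\E\,\Pf(\mathcal B+\Pi G\Pi\otimes I)=\E\,\Pf(\mathcal B+i\Pi\otimes Q).$$
\end{lemma}
\begin{proof}
Write both Pfaffians as Berezin integrals over $\psi_1,\dots,\psi_d$, and put $M_{jk}=(\Pi\psi_j)^T\mathsf J\,\Pi\psi_k=M_{kj}$. The random parts of the exponents are $\frac12\sum_j(\Pi\psi_j)^T\mathsf JG\,\Pi\psi_j$ and $\frac i2\tr QM$. Both are centered Gaussian, with expected square $-\frac1{4n}\tr M^2$.
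\end{proof}

Let $X_\theta=B_\theta+\Pi G\Pi$, where $B_\theta$ is affine in $\theta\in\HH$. We restrict $\theta$ to a set on which $(B_\theta,\Pi)$ is admissible near a non-real point. A \emph{root} is a $\theta$ for which $X=X_\theta$ is singular. Take unit vectors with $Xx=0$ and $X^*y=0$, and put
$$\Delta=\det(X+yx^*),\qquad T(h)=y^*(\partial_hB)x,\qquad J=|{\det}_{\mathbb R}T| .$$
The root is \emph{regular} if $\Delta J>0$. We have
\begin{equation}\label{expand}
\det X_{\theta+h}=\Delta|T(h)|^2+O(|h|^3),\qquad\det(X+ef^*)=\Delta|y^*e|^2|f^*x|^2 .
\end{equation}
Given $Xx=0$, the matrix $X$ has the form $B'+\Pi'G\Pi'$, where $\Pi'$ has kernel $\mathcal U'=\mathcal U+x\HH$. Define
\begin{align*}
\nu(dx)&=\pi^{-2}\delta(|\Pi x|^2-1)\,\E\,\delta(Xx)\,dx,\\
\nu_x(dy)&=\pi^{-2}\delta(|\Pi'y|^2-1)\,\E[\delta_{x^\perp}(X^*y)\mid Xx=0]\,dy,
\end{align*}
where $\delta_{x^\perp}$ is the Dirac mass of the space $x^\perp$. For a unit vector $z$, the component $z^*Gz$ is real with variance $1/(2n)$. The rest of $Gz$ is independent of it, with density proportional to $e^{-2n|\cdot|^2}$. Explicitly, therefore,
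\begin{equation}\label{nu}
\nu(dz)=c_n\,\delta(U^*Bz)\,\delta(\omega(z))\,e^{-2n|\Pi Bz|^2+n(\Re\,z^*\Pi Bz)^2}dz .
\end{equation}
Here $\omega(z)=(|\Pi z|^2-1,\ \Im\,z^*\Pi Bz)\in\mathbb R^4$, the columns of $U$ form an orthonormal basis of $\mathcal U$, and $c_n=n^{O(1)}(2n/\pi)^{2n}$. The measure $\nu_x$ is given by \eqref{nu} for $(B'^*,\Pi',U')$, where $U'$ is an orthonormal basis of $\mathcal U'\cap x^\perp$.

\begin{lemma}\label{kr}
For large $n$, almost surely all roots are regular. For $F\ge0$ depending on the root and the matrix,
\begin{align}
\E\sum_{\rm roots}F&=\int d\theta\int\nu(dx)\,\E[F\Delta^2J\mid Xx=0]\label{kr1}\\
&=\int d\theta\iint\nu(dx)\nu_x(dy)\,|y|^{-4}J\,\E[F\Delta^4\mid Xx=0,X^*y=0].\label{kr2}
\end{align}
Here $\Delta$ and $J$ are formed with the normalized vectors. In \eqref{kr2}, $F$ must vanish unless $B'^*$ is injective on $\mathcal U'$ and $B'$ is injective on $\mathcal U'\cap x^\perp$.
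\end{lemma}
\begin{proof}
Admissibility gives $\Pi x\ne0$. The constraints in \eqref{nu} fail to be submersive only on the kernel of the form $\Pi B-B^*\Pi$ restricted to $\ker U^*B$. This form is $-2\Im\lambda$ up to bounded rank, so the exceptional pairs $(\theta,z)$ form a set of bounded dimension. For each pair, $X_\theta z=0$ imposes at least $4n-C$ linear conditions on $G$. So almost surely no exceptional pair is a solution.

The remaining solutions $(G,\theta,z\HH)$ form a manifold with the dimension of the space of $G$. Irregular roots are critical points of its projection to $G$, and Sard's theorem gives the first claim.

Near a regular root $\theta_0$ write $z=xa+z'$, with $a\in\HH$ and $z'\perp x$. To first order, $X_\theta z$ has component $T(\theta-\theta_0)a$ along $y$. The map $z'\mapsto Xz'$ has real determinant $\Delta^2$. Also $\int_\HH\delta(t|a|^2-1)|a|^{-4}da=\pi^2$ for all $t>0$. Hence each root contributes $\pi^2/(\Delta^2J)$ to $\iint\delta(|\Pi z|^2-1)\delta(X_\theta z)\,dz\,d\theta$. In the same way,
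$$\int\delta(|\Pi'y|^2-1)\,|y|^{-4}\,\delta_{x^\perp}(X^*y)\,dy=\pi^2\Delta^{-2}.$$
The coarea formula allows us to integrate over $G$ first, which gives \eqref{kr1}. Repeating the argument for $y$, given $x$, gives \eqref{kr2}.
\end{proof}

By \eqref{expand}, regular left eigenvalues are nondegenerate critical points of a polynomial of degree $2n$ in four variables. B\'ezout's theorem therefore shows that almost every self-dual Hermitian matrix has at most $17n^4$ left eigenvalues. Events of negligible probability may thus be ignored in moments of the counts.

\subsection{Some auxiliary lemmas: Part II}

We write increments as $h=h_0+\vec h$, with $\vec h=\sum_{\alpha\ge1}h_\alpha\ii_\alpha$.

\begin{lemma}\label{convex}
Let $|\lambda|\le4L$. The function $\varphi_\lambda$ is convex, and $\varphi_\lambda''\ge cb^2L^{-4}$ on $[-3,3]$ in the sense of distributions. For $|h|\le1$,
$$\phi(\lambda+h)\ge\phi(\lambda)+\ell(h)-2|\vec h|^2-C|h_0| .$$
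If $|\vec h|\le b/2$, the last term may be replaced by $CL^4h_0^2/b^2$.
\end{lemma}
\begin{proof}
At a point $\lambda'$, the function $\Phi$ is touched from below by the smooth function obtained by freezing $u=u(\lambda')$. For the moment let $Y=A-\lambda'$, $P=|Y|^2+u$ and $Z=P^{-1/2}Y^*hP^{-1/2}$. Then $\av{|Z|^2}\le|h|^2\av{P^{-1}}\le|h|^2$. The second derivative of the frozen function in the direction $h$ is
$$2|h|^2\av{P^{-1}}-4\av{|Z|^2}+\av{|Z-Z^*|^2}\ge-2|h|^2+\frac{\av{|Y^*h-\bar hY|^2}}{(1+\|Y\|^2)^2}.$$
The matrix $Y^*h-\bar hY$ differs from $2h_0\Im\lambda'$ by at most $2\|Y\||\vec h|$ in norm. Therefore
$$\partial_h^2\Phi(\lambda')\ge-2h_0^2-3|\vec h|^2+\frac{2|\Im\lambda'|^2h_0^2}{(1+\|Y\|^2)^2}.$$
This proves the claims on $\varphi_\lambda$.

Let $g'$ minimize $\varphi_{\lambda+h}$ and put $d=h_0+g'-g$, so that $|d|\le3$. Integrate the last bound from $\lambda+g$ to $\lambda+h+g'$ and use $\ell(1)=-2g$. This gives
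$$\phi(\lambda+h)\ge\phi(\lambda)+\ell(h)-\tfrac32|\vec h|^2-2dh_0+md^2,$$
where $m\ge0$, and $m\ge cb^2L^{-4}$ if $|\vec h|\le b/2$. Now minimize over $d$.
\end{proof}

\begin{lemma}\label{boson}
(a) If $\Pi=I$, $B=A-\lambda$, $|\lambda|\le4L$ and $b>0$, then $\nu$ has mass at most $n^Cb^{-3}e^{-2n\phi(\lambda)}$.

(b) Let $(B,\Pi)$ be near a bulk point $\lambda$, and let $U$ be an orthonormal family in $\mathcal U$. Suppose that $|Bu|\gtrsim|u|$ on $\mathcal U$, that $|B^*u|\gtrsim|u|$ on the span of $U$, and that $U^*Bz=0$ implies $Bz=\Pi Bz$. Put
$$P_B=|B-g\Pi|^2+\eta^2\Pi,\qquad\mathcal Z=\frac{\det P}{\det P_B\,\det(U^*BP_B^{-1}B^*U)} .$$
Then $P_B\asymp1$ and $\mathcal Z\asymp1$. The measure \eqref{nu} has mass $\beta\mathcal Z(1+\ve)$, where $\beta=n^{O(1)}e^{-2n\phi(\lambda)}$ depends only on $A$, $\lambda$ and the dimensions.

(c) In the setting of (b), let $\bar\nu$ be $\nu$ divided by its mass. Let $\Gamma$ be the Gaussian law on $\ker U^*B$ with weight $e^{-2nz^*P_Bz}$. Let $F$ be a measurable function, of polynomial growth, of boundedly many forms $\sqrt n\,w^*z$ with $|w|\lesssim1$. Then $\int Fd\bar\nu=\int Fd\Gamma+\ve$. For fixed $M,w$ of norm $\lesssim1$, overwhelmingly under $\bar\nu$,
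$$|z^*Mz-\av{MP^{-1}}|\le n^{-1/4},\qquad|w^*z|\lesssim n^{-1/2}.$$
\end{lemma}
\begin{proof}
For $a=a_0+\vec a\in\mathbb R^4$, the real quadratic form in $a\cdot\omega$ is a bounded-rank perturbation of a form with eigenvalues $a_0\pm b|\vec a|$, each of multiplicity $2n$. Consider any Gaussian law on an affine subspace of bounded codimension, with covariance at least $m/n$. By interlacing,
\begin{equation}\label{char}
|\E e^{ia\cdot\omega}|\le\big(1+cm^2(a_0^2+b^2|\vec a|^2)/n^2\big)^{-n/4}.
\end{equation}
So $\omega$ has a continuous density, bounded by $n^Cm^{-4}b^{-3}$.

On the support of $\nu$, the exponential in \eqref{nu} equals
$$\sqrt{4n/\pi}\int e^{2n(u_s-s^2)}\exp\big(-2nz^*(|B-s\Pi|^2+u_s\Pi)z\big)\,ds$$
for any choice of $u_s$. Take $u_s=u(\lambda+s)$ and normalize the Gaussian in $z$. Then
\begin{equation}\label{mix}
\nu=c_n'\int e^{-2n\varphi_\lambda(s)}\,\mathcal Z_s\,\delta(\omega)\,\Gamma_s\,ds,\qquad c_n'=n^{O(1)},
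\end{equation}
where $\mathcal Z_s,\Gamma_s$ are defined like $\mathcal Z,\Gamma$ with $(s,u_s)$ in place of $(g,\eta^2)$. For upper bounds we may take $u_s=u(\lambda+s)+1/n$, at the cost of a factor $e^2$. In case (a) we have $\mathcal Z_s=1$. The claim then follows from \eqref{char} and $\varphi_\lambda(s)\ge\max(\phi(\lambda),s^2-1)$.

In case (b), $|z-\Pi z|\lesssim|(B-g\Pi)z|+|\Pi z|$, so $P_B\asymp1$. Since $P_B-P$ has bounded rank, $\mathcal Z\asymp1$. For the enlarged $u_s$ the same argument gives $\mathcal Z_s\le n^C(1+|s|)^C$. By Lemma \ref{convex}, the range $|s-g|>n^{-2/5}$ contributes at most $n^C\exp(-2n\phi(\lambda)-\tau^Cn^{1/5})$ to \eqref{mix}. This remains true with a factor $F$.

Let $|s-g|\le n^{-2/5}$. Then $|u_s-\eta^2|\lesssim n^{-2/5}$ and $\av{(|A-\lambda-s|^2+u_s)^{-1}}=1$. Also $\mathcal Z_s=\mathcal Z(1+\ve)$. The covariances of $\Gamma_s$ and $\Gamma$ agree within a factor $1+\ve$, so $\int Fd\Gamma_s=\int Fd\Gamma+\ve$.

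Condition $\Gamma_s$ on the arguments of $F$. Values that are not $\lesssim1$ contribute negligibly, by \eqref{char} and Gaussian tails. For the other values, $\sqrt n\,\omega$ has mean $\ve$. Its covariance is within $\ve$ of a matrix $\asymp1$ that depends only on $A$ and $\lambda$. The cubic remainder in its log-characteristic function is $\lesssim|a|^3n^{-1/2}$. By Fourier inversion and \eqref{char}, its density at $0$ is $1+\ve$ times a number $\asymp1$ that depends only on $A$ and $\lambda$. Inserting this in \eqref{mix} proves (b) and the first part of (c).

Under $\Gamma_s$, the mean of $z^*Mz$ is $\av{MP^{-1}}+O(\tau^{-C}n^{-2/5})$. Let $H$ be plus or minus a real component of the centered form $z^*Mz$, or of $w^*z$. For $C$ large, $\exp(\tau^C\sqrt nH)\Gamma_s$ is a Gaussian measure of bounded mass to which \eqref{char} applies. Markov's inequality gives the tail bounds.
\end{proof}

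For a pair $(B,\Pi)$ near a bulk point, put
$$\mathcal N=\begin{pmatrix}\eta\Pi&B-g\Pi\\-(B-g\Pi)^*&\eta\Pi\end{pmatrix},\qquad\mathfrak r=\frac{\det\mathcal N}{\det P}.$$
For the pair $(A-\lambda,I)$ we have $\mathfrak r=1$, so $\mathfrak r\lesssim1$ in general. Note that $\Re\,z^*\mathcal Nz=\eta|(\Pi\oplus\Pi)z|^2$. For an admissible pair this gives $|z|\lesssim|\mathcal Nz|$, and hence $\mathfrak r\asymp1$.

\begin{lemma}\label{fermion}
(a) Let $|\lambda|\le4L$, and let $h=\sum h_\alpha\ii_\alpha$ have complex coefficients with $|h|\le1$. Extend $\ell$ complex linearly. Then
\begin{multline*}
\E|\det(W-\lambda-h)|^2\\
\le n^C\exp\Big(2n\phi(\lambda)+2n\Re\,\ell(h)+L^Cn\big(|h|^2+\min(|h_0|,|h_0|^2/b^2)\big)\Big).
\end{multline*}

(b) Let $\lambda_j$ be one bulk point or two separated bulk points. Let $(B_j,\Pi)$ be near $\lambda_j$, and let $p_j\in\{2,4\}$. Then
$$\E\prod_j\det(B_j+\Pi G\Pi)^{p_j}=\beta'\Big(\prod_j\mathfrak r_j^{p_j/2}+\ve\Big),$$
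where $\beta'=n^{O(1)}\exp(n\sum p_j\phi(\lambda_j))$ does not depend on the $B_j$ or on $\Pi$.
\end{lemma}
\begin{proof}
In (a), take $\lambda_1=\lambda_2=\lambda$ and $p_1=p_2=1$. Let $B_1=A-\lambda-h$, and let $B_2$ be the same with the coefficients of $h$ conjugated.

Let $d=2\sum p_j$. Give each summand of $\mathbb R^d=\bigoplus\mathbb R^{2p_j}$ an orthogonal complex structure, and split $\mathbb C^d$ into its eigenspaces, indexed by $a\in\{j,\bar j\}$. Let $\mathcal B$ act as $B_j$ on block $j$ and as $B_j^D$ on block $\bar j$. The product of determinants equals $\Pf(\mathcal B+\Pi G\Pi\otimes I)$, since the squares agree and both are $1$ at the identity.

Put $\lambda_{\bar j}=\bar\lambda_j$. Let $\mathbf g,\boldsymbol\eta,\mathcal Y,\mathcal P$ be block diagonal, with the $g,\eta,Y,P$ of $\lambda_a$ in block $a$. Apply Lemma \ref{dual} and shift $Q$ to $Q+i\mathbf g$. The expectation becomes $n^{O(1)}\int F(Q)\,dQ$, where
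$$F(Q)=\Pf(\mathcal K)\,e^{-\frac n2\tr(Q+i\mathbf g)^2},\qquad\mathcal K=\mathcal Y+iQ+\mathcal R .$$
In (a), $\mathcal R$ is block diagonal of norm $O(|h|)$. In (b), it has bounded rank. Because of the Gaussian factor, the region $\|Q\|\ge CL$ is exponentially small relative to $e^{n\phi_*}$, where $\phi_*=\sum p_j\phi(\lambda_j)\ge-d$. We discard it.

\emph{A global bound.} Put $\mathcal D=\mathcal K^*\mathcal K-\mathcal P$. Taylor's formula for $\log\det$ gives
$$\log\det\mathcal K^*\mathcal K\le\log\det\mathcal P+\Tr\mathcal P^{-1}\mathcal D-\frac{\hs{\mathcal D}^2}{2m^2},\qquad m=\max(\|\mathcal P\|,\|\mathcal K\|^2).$$
When $\mathcal R=0$, the matrix $\mathcal D$ equals $\mathcal D_0=Q^2-\boldsymbol\eta^2+i(\mathcal Y^*Q-Q\mathcal Y)$. By \eqref{saddle}, $\Tr\mathcal P^{-1}\mathcal D_0\le2n\,\tr(Q^2-\boldsymbol\eta^2)$. Since $|\Pf\,\mathcal K|^4=\det\mathcal K^*\mathcal K$, we obtain
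\begin{equation}\label{tangent}
\log|F(Q)|\le n\phi_*+\tfrac14\Tr\mathcal P^{-1}(\mathcal D-\mathcal D_0)-\frac{\hs{\mathcal D}^2}{8m^2}.
\end{equation}
The part of the block $(\mathcal D_0)_{aa'}$ that is traceless on $\mathbb C^{2n}$ is $i(\Im\lambda_a+\Im\lambda_{a'})\otimes Q_{aa'}$. Hence
\begin{equation}\label{block}
\hs{\mathcal D_0}\ge\sqrt n\,|\Im\lambda_a+\Im\lambda_{a'}|\,\|Q_{aa'}\| .
\end{equation}

\emph{Proof of (a).} Let $s=\max_a|Q_{aa}|\le CL$. We have $\av{P^{-1}\ii_\alpha}=0$ for $\alpha\ge1$. So the middle term of \eqref{tangent} is at most $2n\Re\,\ell(h)+Cn(|h_0|s+|h|^2)$. By \eqref{block}, the last term is at most $-cL^{-4}nb^2s^2+Cn|h|^2$. Maximizing over $s$ proves (a).

\emph{Proof of (b).} Let $\mathcal O$ be the set of $Q$ with $Q^2=\boldsymbol\eta^2$ and $Q_{aa'}=0$ unless $a'=\bar a$. This is a single orbit of $\prod U(p_j)\subset O(d)$. The function $F$ is invariant under that group, and $\mathcal D_0=0$ on $\mathcal O$.

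By \eqref{block} and separation, the blocks $Q_{aa'}$ with $a'\ne\bar a$ are $\lesssim n^{-1/2}\hs{\mathcal D_0}$. After deleting them, $Q^2-\boldsymbol\eta^2$ obeys the same bound. Thus ${\rm dist}(Q,\mathcal O)\lesssim n^{-1/2}\hs{\mathcal D_0}$. The middle term of \eqref{tangent} is $\lesssim1$, and so is $\hs{\mathcal D-\mathcal D_0}$. Therefore the region ${\rm dist}(Q,\mathcal O)\ge n^{-2/5}$ is negligible relative to $e^{n\phi_*}$.

Let $F_0$ be $F$ for $\mathcal R=0$, and let $Q_*\in\mathcal O$. Then $|F_0(Q_*)|=e^{n\phi_*}$. By \eqref{saddle}, the normalized partial trace of $(\mathcal Y+iQ_*)^{-1}=\mathcal P^{-1}(\mathcal Y+iQ_*)^*$ is $\mathbf g-iQ_*$. So $Q_*$ is a critical point of $F_0$. For $Z$ normal to $\mathcal O$ with $\|Z\|\le n^{-2/5}$,
$$F_0(Q_*+Z)=F_0(Q_*)\,e^{-nH(Z)}(1+\ve).$$
Here $H$ is a complex quadratic form with $|H(Z)|\lesssim\|Z\|^2$, and $\Re H(Z)\gtrsim\|Z\|^2$ by \eqref{tangent}. It follows that $|\int F_0|\asymp\int|F_0|=n^{O(1)}e^{n\phi_*}$.

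The ratio $(F/F_0)^2=\det(I+(\mathcal Y+iQ)^{-1}\mathcal R)$ is $\lesssim1$ in a complex $\tau^C$-neighbourhood of $\mathcal O$. On $\mathcal O$, the ratio $F/F_0$ is constant by invariance, with modulus $\prod\mathfrak r_j^{p_j/2}$. By Cauchy's estimate it is within $\ve$ of that constant in the remaining region. Let $\beta'$ be the expectation for $\mathcal R=0$. Both expectations are nonnegative, so (b) follows by taking moduli.
\end{proof}

Tile $\Im\HH$ by cubes of side $n^{-1/2}$. Over a cube whose centre has modulus $b$, cut the real direction into intervals of length $(b+n^{-1/2})n^{-1/2}$. We call the resulting sets \emph{cells}. Each cell has measure at least $cn^{-2}$ for $d\lambda/|\Im\lambda|$.

\begin{lemma}\label{bezout}
Overwhelmingly, every cell contains at most $K^C$ non-real left eigenvalues of $W$.
\end{lemma}
\begin{proof}
On $\mathcal G$ only cells in $|\lambda|\le4L$ matter. Let $K_0$ be a sufficiently large power of $K$. The function $|\Im\lambda|^{-11/4}$ is locally integrable. So \eqref{kr1} and Lemma \ref{boson}(a) show that, overwhelmingly, every non-real left eigenvalue $\lambda_*$ satisfies
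\begin{equation}\label{jac}
\Delta^2J\ge|\Im\lambda_*|^{1/4}e^{2n\phi(\lambda_*)-K_0}.
\end{equation}
Parametrize a cell with centre $\lambda$ by $\lambda+h(w)$, with $h$ linear and $w\in[-\frac12,\frac12]^4$. Consider the entire function
$$f(w)=\det(W-\lambda-h(w))\,e^{-n\phi(\lambda)-n\ell(h(w))}.$$
By Lemma \ref{fermion}(a), subharmonicity and Markov's inequality, overwhelmingly $|f|\le e^{K_0}$ on the polydisc of radius $4$.

At an eigenvalue $\lambda_*$ in the cell, $\nabla f=0$ and the Hessian is positive. By \eqref{expand}, \eqref{jac} and Lemma \ref{convex}, its determinant is at least $|\Im\lambda_*|^{1/2}e^{-CK_0}$. The gradient also vanishes at $\bar\lambda_*$, because $(W-\lambda_*)^*=W-\bar\lambda_*$. So the determinant is at most $|\Im\lambda_*|e^{CK_0}$. Hence $|\Im\lambda_*|\ge e^{-CK_0}$, and the Hessian is at least $e^{-CK_0}I$.

The eigenvalues in the cell are therefore centres of disjoint balls of radius $e^{-CK_0}$ on which the Hessian is at least $e^{-CK_0}I$. For $C'$ large, the Taylor polynomial of $f$ of degree $C'K_0$ has a nondegenerate minimum in each ball. By B\'ezout's theorem there are at most $(C'K_0)^4$ such points.
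\end{proof}

\begin{lemma}\label{tight}
Let $|\lambda|\le4L$ and $R=(W-\lambda)^{-1}$. Let $\zeta,\zeta'$ be standard Gaussian vectors, independent of each other and of $G$. Put $f=\zeta$ and $e=(A-\lambda)\zeta+\zeta'$. Then $\PP(|f^*Re|\le a^2)\le CLa^{1/2}$ for $0<a\le1/4$.
\end{lemma}
\begin{proof}
Given $G$, we have $\E|f^*Re|^2\ge\Xi:=\av{R(A-\lambda)}^2+\hs R^2/n^2$. By Lemma \ref{cw} it suffices to show that $\PP(\Xi\le a^2)\le CLa^2$.

Let $\chi$ be a smooth cutoff in $\Xi/a^2$, equal to $1$ on $[0,1]$ and to $0$ beyond $2$. An orthonormal basis $(E_k)$ of the Hermitian matrices satisfies $\sum E_kME_k=2\Re\,\tr M-M^*$. Gaussian integration by parts gives
$$\E\chi\av{RG}=\E\chi\Big(-\av R^2+\frac{\hs R^2}{2n^2}\Big)+\frac1{2n^2}\E\,\partial_{(R+R^*)/2}\chi .$$
On the support of $\chi$ we have $|\partial_{(R+R^*)/2}\Xi|\le CLa^4n^2$. Since $\av{RG}=1-\av{R(A-\lambda)}$, it follows that
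$$\E\chi\big(1-\av{R(A-\lambda)}+\av R^2\big)\le CLa^2 .$$
The bracket is at least $1/2$ on the support of $\chi$.
\end{proof}

\section{Proof of Theorem \ref{mth1}}

A \emph{word} is a product of at most twenty factors from $A$, the $\ii_\alpha$, and the matrices $(|A-\lambda'|^2+u)^{-1}$ with $|\lambda'|\le5L$ and $\tau^2\le u\le1$. A unit vector $z$ is \emph{typical for} $\lambda$ if $|z^*Mz-\av{MP^{-1}}|\le n^{-1/5}$ for all words $M$. Two vectors are \emph{decoupled} if $|z^*Mz'|\le\tau^{-C_1}n^{-1/2}$ for all words, where $C_1$ is a sufficiently large constant. Words depend on boundedly many parameters, so both properties can be checked on a net of polynomial size.

We consider two laws $\mathbb Q$ for $W$.
\begin{itemize}
\item[I.] $\mathbb Q$ is the law of $A+G$.
\item[II.] $\mathbb Q$ is that law conditioned on $Wx_1=\lambda_1x_1$ and $Wy_1=\bar\lambda_1y_1$, then weighted by $\Delta_1^4$ and normalized. Here $\Delta_1=\det(W-\lambda_1+y_1x_1^*)$, and $\lambda_1$ is a bulk point. The vectors $x_1,y_1$ are decoupled, and typical for $\lambda_1,\bar\lambda_1$ respectively.
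\end{itemize}
By \eqref{kr2}, case II is the law of $W$ seen from an eigenvalue with given null vectors.

Let $\lambda$ be a bulk point, separated from $\lambda_1$ in case II. Let $e,f$ be deterministic vectors of norm $\lesssim1$, decoupled from $x_1,y_1$ in case II. Consider
$$X=W-\lambda+eqf^*,\qquad q\in\HH,\quad|q|\lesssim1 .$$
We use $X$ either as a family in $\lambda$ with $q=0$, or as a family in $q$ with $\lambda$ fixed. A root is \emph{typical} if $x,y$ are typical for $\lambda,\bar\lambda$ and are decoupled from each other and from $x_1,y_1,e,f$.

Put $p=f^*P^{-1}f$, $\tilde p=e^*\tilde P^{-1}e$ and
$$\psi(q)=|1+(f^*P^{-1}Y^*e)q|^2+\eta^2p\tilde p\,|q|^2 .$$
For a unit vector $x$ put $\Pi_x=I-xx^*$, $Y_x=\Pi_xY\Pi_x-2xx^*\Im\lambda$, and
\begin{equation}\label{Sigma}
\Sigma_{\alpha\beta}(x)=(\ii_\alpha x)^*\big(Y_xY_x^*+\eta^2\Pi_x\big)^{-1}(\ii_\beta x),\qquad0\le\alpha,\beta\le3 .
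\end{equation}

\begin{lemma}\label{intensity}
The following hold under $\mathbb Q$, for both families.

(a) On $\mathcal G$, the roots that are not typical have negligible intensity. In case I this remains true if a deterministic rank-one matrix of bounded norm is added to $X$.

(b) On typical roots, the measure integrated against $J\,d\theta$ in \eqref{kr2} equals $(1+\ve)\,\Theta\,\bar\nu(dx)\bar\nu_x(dy)$. The number $\Theta$ depends on $\lambda$ and $\mathbb Q$, but not on $q,e,f$.

(c) For typical $x$ we have $\Sigma(x)=\Sigma+\ve$, where $\Sigma\asymp1$ is real. Up to $\ve$, it is determined by $\lambda,g,\eta$ and the traces of words, each known up to $\ve$. Under the Gaussian laws of Lemma \ref{boson}(c), up to $\ve$, the forms $\sqrt n(\ii_\alpha x)^*y$ have covariance $\Sigma$, and
$$n\E|f^*x|^2=p/\psi(q),\qquad n\E|e^*y|^2=\tilde p/\psi(q).$$
\end{lemma}
\begin{proof}
\emph{Admissibility.} Suppose that we have conditioned on some of the vectors $z\in\{x_1,y_1,x,y\}$, and that these are typical and decoupled as above. Then $Wz=\lambda_zz+\ve$, with $\lambda_z=\lambda_1,\bar\lambda_1,\lambda,\bar\lambda$ respectively. Hence $W=H+\Pi G\Pi$ where, up to errors of bounded rank and norm $\ve$,
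\begin{equation}\label{frozen}
\begin{split}
\Pi&=I-\sum_zzz^*,\\
H&=A+\sum_z\big[(\lambda_z-A)zz^*+zz^*(\bar\lambda_z-A)+zz^*(A-\lambda_z)zz^*\big].
\end{split}
\end{equation}
Up to $\ve$, the matrix $X$ maps $\sum za_z$ to the sum of the almost orthogonal vectors $(\lambda_z-\lambda)za_z$. Here $|\lambda_z-\lambda|\ge\tau$ unless $z=x$. In $X+yx^*$ the missing term is replaced by $ya_x$. This is almost orthogonal to $(\bar\lambda-\lambda)y$, because $\av{\Im\lambda\,\tilde P^{-1}}=0$.

The same holds for the adjoints and for $\lambda_1$. So Lemma \ref{boson}(b) applies to $\nu$, and to $\nu_x$ at the point $\bar\lambda$. The pairs that occur in $\Delta$ and $\Delta_1$ are admissible.

\emph{Proof of (a).} By Lemma \ref{boson}(c), the conditions on $x$ fail on a set of negligible $\bar\nu$-measure. If they hold, the conditions on $y$ fail on a set of negligible $\bar\nu_x$-measure. We use \eqref{kr1} for the first set and \eqref{kr2} for the second. For the first, \eqref{expand} gives $\Delta^2\le n\sum_j\det(X+e_jx^*)^2$, where the $e_j$ are the coordinate vectors.

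On $\mathcal G$ the deterministic part of any conditioned matrix has norm $\lesssim1$, so Lemma \ref{fermion}(b) bounds the conditional expectations. Its exponential factors cancel those of Lemma \ref{boson}(b) and of the normalization of $\mathbb Q$. Only a power of $n$ remains, which proves the claim. If a rank-one term is added, we also require decoupling from its two vectors, and the proof is unchanged.

\emph{Proof of (b) and (c).} Let $\mathcal Z,\mathcal Z'$ belong to $\nu,\nu_x$, and let $\mathfrak r,\mathfrak r_1$ belong to $\Delta,\Delta_1$, with $\mathfrak r_1=1$ in case I. By Lemmas \ref{boson} and \ref{fermion}, the density in (b) is $(1+\ve)\mathcal Z\mathcal Z'\mathfrak r^2\mathfrak r_1^2$ times a number that does not depend on $q,e,f,x,y$.

Divide the vectors into the groups $\{x_1,y_1\}$, $\{x,y\}$ and $\{e,f\}$. By \eqref{frozen}, each matrix $P_B$ or $\mathcal N$ involved is its unperturbed version $Z$ plus one bounded-rank term for each group, up to an error of bounded rank and norm $\ve$. The term of a group is built from words applied to its vectors. The constraint vectors $B^*U$ are built from the first group alone.

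Apply the identity $\det(Z+V_1V_2^*)=\det Z\,\det(I+V_2^*Z^{-1}V_1)$ and the corresponding Woodbury formula. By decoupling, the matrix $I+V_2^*Z^{-1}V_1$ of bounded size is block diagonal over the groups, up to $\ve$. Its inverse $I-V_2^*(Z+V_1V_2^*)^{-1}V_1$ is $\lesssim1$. Two conclusions follow.
\begin{itemize}
\item Each of $\mathcal Z,\mathcal Z',\mathfrak r,\mathfrak r_1$ is $1+\ve$ times a product of three factors, one for each group.
\item Covariances of forms built from one group can be computed, up to $\ve$, with the other groups removed.
\end{itemize}
The factors of the first group do not involve $q,e,f,x,y$. The block of the second group is determined up to $\ve$ by traces of words, by typicality. The factors of the third group are $D^{-1},D^{-1},D$ and $1$, where $D=\det(|Y+eqf^*|^2+\eta^2)/\det P$. They cancel in $\mathcal Z\mathcal Z'\mathfrak r^2\mathfrak r_1^2$, which proves (b).

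If only $x$ is kept, the matrix $P_B$ of $\nu_x$ is $Y_xY_x^*+\eta^2\Pi_x$. This gives \eqref{Sigma}, and shows that $\Sigma(x)$ is constant up to $\ve$ on typical $x$. Replacing $x$ by $xa$ with $|a|=1$ preserves typicality and conjugates the entries by $a$. So they are real up to $\ve$. The vectors $\ii_\alpha x$ are almost orthonormal, so $\Sigma\asymp1$.

Finally keep only $\{e,f\}$, and let $M_q=(e\oplus f)^*\mathcal N^{-1}(e\oplus f)$. With $m=f^*P^{-1}Y^*e$, the Woodbury formula gives
$$M_0=\begin{pmatrix}\eta\tilde p&-\bar m\\m&\eta p\end{pmatrix},\qquad M_q^{-1}=M_0^{-1}+\begin{pmatrix}0&q\\-\bar q&0\end{pmatrix}.$$
The diagonal entries of $M_q$ are therefore $\eta\tilde p/\psi(q)$ and $\eta p/\psi(q)$. They are $\eta$ times the two variances in (c).
\end{proof}

We fix $\Sigma$ as the $\bar\nu$-average of $\Re\,\Sigma(x)$ over typical $x$ in case I with $q=0$, and define
\begin{equation}\label{rhoA}
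\varrho_A(\lambda)=\frac{\eta^4}{2\pi^2}\sqrt{{\det}_{\mathbb R}\Sigma}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{mth3}]
\emph{The value of $\Theta$.} Take $|e|,|f|\asymp1$. For the family in $q$ we have $J=|e^*y|^4|f^*x|^4$. An isotropic quaternion Gaussian satisfies $\E|a|^4=\frac32(\E|a|^2)^2$. By Lemma \ref{intensity}, typical roots have intensity
\begin{equation}\label{qdens}
(1+\ve)\,\Theta\,\frac{9p^2\tilde p^2}{4n^4\psi(q)^4}.
\end{equation}
Completing the square in $\psi$ gives $\int_\HH\psi^{-4}dq=\pi^2/(6\eta^4p^2\tilde p^2)$. For a large constant $C_2$, the region $|q|\le\tau^{-C_2}$ carries all but a fraction $\tau$ of this integral.

The matrix $W-\lambda$ is almost surely invertible, since its determinant is a polynomial that is nonzero by Lemma \ref{fermion}(b). So the family has at most one root, namely $q=-(f^*(W-\lambda)^{-1}e)^{-1}$. In case II, independent Gaussian vectors $e,f$ are overwhelmingly decoupled from $x_1,y_1$, so suitable $e,f$ exist. Integrating \eqref{qdens} gives, in both cases,
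\begin{equation}\label{Theta}
\Theta\le(1+O(\tau))\,\frac{8n^4\eta^4}{3\pi^2}.
\end{equation}
In case I, choose $e,f$ as in Lemma \ref{tight}. With probability $1-O(\tau)$ the root exists, is typical and satisfies $|q|\le\tau^{-C_2}$. Since $\Theta$ does not depend on $e,f$, averaging over them gives equality in \eqref{Theta}.

\emph{The intensity of left eigenvalues.} For the family in $\lambda$ we have $T(h)=-y^*hx$. Under the Gaussian law, up to $\ve$, the four rows of $2\sqrt n\,T$ are independent with covariance $\Sigma$. The absolute determinant of a standard real $4\times4$ Gaussian matrix has mean $\prod_{k\le4}\E\chi_k=3$. So the mean of $J$ is $(1+\ve)\,3\sqrt{\det_{\mathbb R}\Sigma}/(16n^2)$. By \eqref{Theta}, typical left eigenvalues have intensity $(1+O(\tau))n^2\varrho_A$ in case I, and at most that in case II.

\emph{The second moment.} Let $N'$ count the typical eigenvalues in $\Omega$ on the intersection of $\mathcal G$ with the event of Lemma \ref{bezout}, and let $N'=0$ otherwise. Put $m=n^2\int_\Omega\varrho_A$. Up to negligible terms, $\E|N(\Omega)-N'|=0$ and $\E N'=(1+O(\tau))m$. Also $N'\le K^Cn^2$, so $m\le K^Cn^2$.

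Apply \eqref{kr2} to the first point of a pair, and the case II bound with Lemma \ref{intensity}(a) to the second. The expected number of separated pairs is at most $(1+O(\tau))m^2$, up to a negligible term. For a given $\lambda_1$, the points not separated from it lie in $O(L\tau^2n^2)$ cells. So there are at most $K^C\tau^2n^4$ other pairs. Thus $\E(N'-m)^2\le K^C\tau n^4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mth1}]
Let $\mathcal E_\tau=\{v^2\ge\tau,\ |\Im\lambda|\ge\tau\}$.

\emph{Step 1: the GSE.} Let $A=0$ and $\lambda=a+b\mathbf u\in\mathcal E_\tau$, with $\mathbf u$ an imaginary unit. Then $g=-a/2$, $\eta=v$ and $P=I$. On the support of $\nu$ we have $x^*\mathbf ux=0$. Write $y=xa_0+\mathbf uxa_1+y'$ with $y'\perp x,\mathbf ux$. Then
$$|Y_x^*y|^2+\eta^2|\Pi_xy|^2=\big|2ba_0-\tfrac a2a_1\big|^2+v^2|a_1|^2+|y'|^2 .$$
The form in $(a_0,a_1)$ has determinant $4b^2v^2$. The two imaginary units orthogonal to $\mathbf u$ contribute an identity block to $\Sigma$, up to $\ve$. So $\sqrt{\det_{\mathbb R}\Sigma}=(2bv)^{-1}+\ve$, and $\varrho_0$ is the density in \eqref{law} up to $\ve$.

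\emph{Step 2: a Gaussian component.} Let $t=n^{-\kappa'}$, with $\kappa'>0$ small compared with $\kappa$. For the density $p$ of $\xi$, put $p_1=\sum_{k<m}(-t/2)^kp^{(2k)}/k!$. This function has mass $1$, mean $0$ and variance $1-t$. By Taylor's formula, its convolution with $N(0,t)$ is within $O(t^m)$ of $p$ in $L^1$. Its negative part satisfies
$$\int(1+x^2)(p_1)_-\le\int(1+x^2)\,|p_1/p-1|^mp=O(t^m).$$
Normalize the positive part, and restore the mean and variance by an affine map. This changes the convolution by $O(t^{m-1})$ in $L^1$. Treat $\xi_0$ in the same way, with $t/2$ in place of $t$. For $m$ large, $S_n$ is then within $n^{-10}$ in total variation of
$$S=\sqrt{1-t}\,S^0+\sqrt t\,G .$$
Here $S^0$ is independent of $G$ and satisfies (i) and (ii), with $n$-dependent laws whose moments are bounded uniformly in $n$. It suffices to treat $S$. We write $S=\sqrt t\,(A+G)$ and take $L=3t^{-1/2}$.

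\emph{Step 3: the support and the bulk points.} Delete the diagonal and rescale by $\sqrt{n/(n-1)}$. This changes $S$ and $S^0$ by $\ve$ in norm, overwhelmingly. Lemma \ref{kron} then applies to the Hermitizations of their shifts, uniformly by a net argument. The free model of either matrix is $s=l+l^*$, where $l$ is an isometry with $l^*al=\Re a$ for $a\in\HH$. In particular $\|A\|\le L$ overwhelmingly.

If $v(\lambda)^2\le-\tau$, then $\lambda=a/r+r\Re a$ with $|a|=1$ and $0<r\le1-c\tau$. For $M=-r\bar a$,
$$s-\lambda=(1+l^*M)M^{-1}(1+Ml).$$
Hence $\|(s-\lambda)^{-1}\|\le C\tau^{-2}$. So overwhelmingly $S$ has no left eigenvalue with $v^2\le-\tau$. The rest of the complement of $\mathcal E_\tau$ has measure $O(\tau)$ for $d\lambda/|\Im\lambda|$. By Lemma \ref{bezout}, it overwhelmingly contains at most $K^C\tau n^2$ left eigenvalues.

Now let $\lambda\in\mathcal E_\tau$ and $a=\Re\lambda$. Put $Y_*=\sqrt{1-t}\,s-\lambda+ta/2$ and $P_*=|Y_*|^2+(tv)^2$. The numbers $m_1=tv\av{P_*^{-1}}$ and $m_2=\av{Y_*P_*^{-1}}$ form the unique solution with $m_1>0$ of the Dyson equation
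\begin{gather*}
m_1=\frac{\eta'}{|\lambda+g'|^2+\eta'^2},\qquad m_2=\frac{-(a+g')}{|\lambda+g'|^2+\eta'^2},\\
\eta'=tv+(1-t)m_1,\qquad g'=-ta/2+(1-t)m_2 .
\end{gather*}
That solution is $m_1=v$, $m_2=-a/2$. So at the point $t^{-1/2}\lambda$, the pair $(g,\eta)=\sqrt t\,(-a/2,v)$ solves \eqref{saddle} up to $\ve$.

The $u$-derivative of $\av{(|Y|^2+u)^{-1}}$ is at most minus its square. Together with Lemma \ref{convex}, this shows that the true $(g,\eta)$ is within $\ve$ of that pair. Thus, overwhelmingly, $t^{-1/2}\mathcal E_\tau$ consists of bulk points.

\emph{Step 4: universality.} Consider the normalized trace of a fixed word as a function of one real coordinate of $A$. Its first three derivatives are $\lesssim(1+\|A\|)^C/n$. Replacing the entries of $S^0$ one at a time by GSE entries therefore changes its mean by $\lesssim n^{-1/2}$. By Burkholder's inequality, its fluctuations are $\lesssim n^{-1/2}$ in every $L^p$.

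By Step 3 and Lemma \ref{intensity}(c), overwhelmingly $\varrho_A$ is within $\ve$ of a deterministic function on $t^{-1/2}\mathcal E_\tau$, and this function does not depend on the law of $S^0$. By Theorem \ref{mth3}, for $\Omega\subset\mathcal E_\tau$ the variable $n^{-2}N_n(\Omega)$ is within $K^C\tau^{1/2}$ in $L^1$ of a number that does not depend on that law.

If $S^0$ is a GSE matrix, so is $S$. Step 1 then identifies this number as $\mu(\Omega)$, up to the same error. Finally $\mu(\HH\setminus\mathcal E_\tau)=O(\tau)$, and $K^C\le\tau^{-1/4}$ for small $\kappa'$. The proof is complete.
\end{proof}

\section{Proof of Theorem \ref{mth2}}

Since $\xi$ takes at least three values, $\E\xi^4>(\E\xi^3)^2+1$. This inequality is an open condition, and any moments satisfying it belong to a three-point law. As in \cite{TV1}, there are therefore a fixed $t>0$ and a bounded $\xi'$ such that $\sqrt{1-t}\,\xi'+\sqrt t\,N(0,1)$ has the first four moments of $\xi$. Let $S'$ be the matrix with these components and with Gaussian diagonal entries $y_{jj}$ of variance $\E\xi_0^2>t/2$. Theorem \ref{mth1} applies to $S'$.

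Put $W=S'/\sqrt t=A+G$ and $V=S_n/\sqrt t$. By Step 3 above, a neighbourhood of $t^{-1/2}\Omega_0$ overwhelmingly consists of bulk points. We work there in the variable $w=\sqrt n\,\lambda$, in which boxes have side $r=t^{-1/2}n^{-\gamma}$. Put
$$\Lambda=r^{-1/12},\qquad\theta=\Lambda^{-15},\qquad h=\Lambda^{-18},$$
and take $\kappa$ small compared with $\gamma$.

Replace every component larger than $n^{2/5}$ in modulus by zero. For $W$ this has negligible probability. For $V$ it has probability $O(n^{-1/5})$ by (iii), which is harmless because $n^{-2}N_n^\gamma=O(n^{4\gamma})$.

Now exchange the real coordinates of $W$ for those of $V$ one at a time. Expand to fourth order off the diagonal and to second order on it. By (iii), each exchange costs $O(n^{-5/2})$ or $O(n^{-13/10})$ respectively, times the size of the derivatives. So if $F$ and its first five derivatives in each coordinate are bounded by $h^{-C}$, then for small $\gamma_0$,
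\begin{equation}\label{lind}
|\E F(V)-\E F(W)|\le n^{-1/4}.
\end{equation}

Let $e,f$ be standard Gaussian vectors, independent of each other and of everything else. Let $\mathcal T=\{e_1,\dots,e_n,e,f\}$. Let $\|M\|_*$ be the $\ell^p$ norm of the array $(z^*Mz')_{z,z'\in\mathcal T}$, with $p=2\lceil\log n\rceil$. It is at most three times the largest modulus in the array. For $W$, and likewise for $V$, define
\begin{gather*}
R_0=(W-\lambda)^{-1},\qquad R_1=(W-\lambda+ef^*)^{-1},\\
s_j=1/\|R_j\|_*,\qquad k=f^*R_1e-1 .
\end{gather*}
We set $s_j=0$ where the inverse does not exist. The left eigenvalues are the zeros of $s_0$. Where $s_1>0$, they are also the zeros of $k$.

Write $\partial_\alpha=\partial/\partial w_\alpha$, so that $\partial_\alpha R_j=n^{-1/2}R_j\ii_\alpha R_j$. Differentiation in a matrix coordinate multiplies $\|R_j\|_*$ and $\|\partial_\alpha R_j\|_*$ by at most $C\|R_j\|_*$. So \eqref{lind} applies to smooth functions of these norms and of $k$ that are cut off at $\|R_j\|_*=O(1/h)$.

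\begin{lemma}\label{grad}
Let $j\in\{0,1\}$. For $W$ and fixed $w$, overwhelmingly $\|R_j\|_*\lesssim1+\hs{R_j}/n$. For both $W$ and $V$, overwhelmingly
$$\|\partial_\alpha R_j\|_*\lesssim\|R_j\|_*^2\quad\text{at all $w$ with }h\le s_j\le4 .$$
In particular $|\nabla s_j|\lesssim1$ at these points.
\end{lemma}
\begin{proof}
Consider $W$ first. Fix $w,e,f$ and put $R=R_j$. Let $e',f'$ be deterministic and of bounded norm. If $|f'^*Re'|\ge1/100$, the family $R^{-1}+e'qf'^*$ has a root with $|q|\le100$. Its null vectors are proportional to $Re'$ and $R^*f'$. By Lemma \ref{intensity}(a), outside a negligible event this root is typical, so
\begin{equation}\label{deloc}
|f'^*Re'|\lesssim\frac{\min(|Re'|,|R^*f'|)}{\sqrt n},\qquad|f'^*R\,\ii_\alpha Re'|\lesssim\frac{|Re'||R^*f'|}{\sqrt n}.
\end{equation}
We use this simultaneously for all $e',f'$ of the form $z_0+az$, with $z_0,z\in\mathcal T$ and $a\in\{0,\frac14\}$.

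Suppose that $\|R\|_*\ge1/10$, and let $z_0,z_0'\in\mathcal T$ maximize $|z_0^*Rz_0'|$. Then \eqref{deloc} applies to all $f'=z_0+az$ and $e'=z_0'+a'z'$. We have $|Rz|,|R^*z|\le\sqrt n\|R\|_*$ on $\mathcal T$. Polarization therefore gives $\|\partial_\alpha R\|_*\le K_1\|R\|_*^2$, with $K_1=\tau^{-C}$.

The first bound in \eqref{deloc} gives $\|R\|_*\lesssim|Rz_0'|/\sqrt n$. It also gives $|e_i^*Rz_0'|\lesssim1+|R^*e_i|/\sqrt n$ for every $i$. Summing squares over $i$ proves the first claim.

To pass to $V$, consider for $1\le a\le2$ the event
$$\mathcal A_a=\Big\{\frac1{5a}\le\|R\|_*\le\frac{2a}h,\quad\|\partial_\alpha R\|_*\ge\frac{4K_1}a\|R\|_*^2\Big\}.$$
For $W$, the event $\mathcal A_2$ is negligible. Let $\pi_a$ be the largest probability of $\mathcal A_a$ over all intermediate matrices of the exchange.

For fixed $a<a'$, apply the exchange to a smooth cutoff that equals $1$ on $\mathcal A_a$ and vanishes outside $\mathcal A_{(a+a')/2}$. Changing one truncated coordinate changes both norms by a factor $1+O(n^{-1/10}/h)$. So each Taylor term vanishes outside an event that is independent of that coordinate and is contained in $\mathcal A_{a'}$. Hence
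$$\pi_a\le\PP(W\in\mathcal A_2)+n^{-1/4}\pi_{a'} .$$
Iterating any fixed number of times shows that $\pi_1$ is negligible. A net of polynomial size makes the bound uniform in $w$.
\end{proof}

\begin{lemma}\label{dich}
For each box $\mathcal Q$, outside an event of probability $r^4\Lambda^{-1/500}$, one of the following holds for $W$.

(a) $s_0>\theta$ on $\mathcal Q$.

(b) $\mathcal Q$ contains exactly one left eigenvalue. On $\mathcal Q$ we have $s_1\ge1/(2\Lambda)$ and $|k|\le1/3$. On $\partial\mathcal Q$ we have $|k|\ge\theta$, and $k$ has degree $\pm1$ there.
\end{lemma}
\begin{proof}
Fix $w$. Let $q=-(f^*R_0e)^{-1}$ be the root of $X=W-\lambda+eqf^*$, with null vectors $x,y$. Then $1+k=(1-q)^{-1}$. Put $T_0(z)=y^*zx$ for $z\in\HH$. Differentiating $Xx=0$ gives
\begin{equation}\label{dq}
\partial_\alpha q=n^{-1/2}(y^*e)^{-1}T_0(\ii_\alpha)(f^*x)^{-1}.
\end{equation}
With $R^\sharp=(X+yx^*)^{-1}$, direct multiplication shows that
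\begin{multline*}
R_1=\big(I-x(f^*x)^{-1}f^*\big)R^\sharp\big(I-e(y^*e)^{-1}y^*\big)\\
+x(f^*x)^{-1}(1-q)^{-1}(y^*e)^{-1}y^* .
\end{multline*}

For $|q|\le1/2$ the root is typical outside a negligible event, and its density \eqref{qdens} is $\lesssim1$. Given $(q,x,y)$, the law of $W$ is Gaussian weighted by $\Delta^4$. For vectors $e',f'$ of bounded norm determined by these data, we have $|1+f'^*R^\sharp e'|^8\Delta^4=\det(X+yx^*+e'f'^*)^4$. By Lemma \ref{fermion}(b), the conditional $L^8$ norm of $f'^*R^\sharp e'$ is $\lesssim1$. The formula for $R_1$ and decoupling then give
\begin{equation}\label{eight}
\big\|n^{-1}\hs{R_1}\big\|_{L^8}+\big\|y^*\ii_\alpha R_1\ii_\beta x\big\|_{L^8}\lesssim\big(n|y^*e||f^*x|\big)^{-1}.
\end{equation}

Call $w$ \emph{good} if $s_1\ge1/\Lambda$, $|k|\le\Lambda\theta$ and $\|(\nabla k)^{-1}\|\le\Lambda$. We claim that
\begin{equation}\label{notgood}
\PP(s_0\le2\theta,\ w\text{ is not good})\lesssim\theta^4\Lambda^{-1/400}.
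\end{equation}
Consider the roots for which one of $\sqrt n|f^*x|$, $\sqrt n|y^*e|$ and $n^2|\det_{\mathbb R}T_0|$ is below $\Lambda^{-1/10}$. By Lemmas \ref{intensity}, \ref{boson}(c) and \ref{cw}, their intensity is $\lesssim\Lambda^{-1/40}$. For the other roots, \eqref{dq} gives $\|(\nabla k)^{-1}\|\le\Lambda$. For them, \eqref{eight} and Lemma \ref{grad} also give $s_1\ge1/\Lambda$, except with conditional probability $\lesssim\Lambda^{-1}$. Hence
$$\PP(|q|\le\theta\Lambda^{1/200},\ w\text{ is not good})\lesssim\theta^4\Lambda^{-1/200}.$$

By Lemma \ref{grad}, the event $s_0\le2\theta$ implies $\mathcal F=\{\hs{R_0}/n\ge\tau^C/\theta\}$ up to a negligible event. The event $\mathcal F$ does not involve $e,f$. Given $W$, Lemma \ref{cw} yields $\PP(|f^*R_0e|\le a\hs{R_0}/n)\le Ca^{1/2}$. Taking $a$ a small constant shows that $\PP(\mathcal F)\le2\PP(|q|\le C\tau^{-C}\theta)\lesssim\theta^4$. Using the same bound again, $\PP(\mathcal F,\ |q|>\theta\Lambda^{1/200})\lesssim\theta^4\Lambda^{-1/400}$. This proves \eqref{notgood}.

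Let $\mathcal S$ be the set of $w$ with $s_1\ge1/(2\Lambda)$ and $|k|\le1/3$. On $\mathcal S$ we have $|q|\le1/2$, and $x,y$ are proportional to $R_1e,R_1^*f$. These two vectors have norm at most $2\Lambda\sqrt n$, so $n|y^*e||f^*x|\ge\Lambda^{-2}/9$. Moreover $\partial_\alpha\partial_\beta k$ is a sum of two terms of the form $n^{-1}f^*R_1\ii_\alpha R_1\ii_\beta R_1e$. By \eqref{eight},
\begin{equation}\label{second}
\E\big[|\nabla^2k|^8;\ w\in\mathcal S\big]\lesssim\Lambda^{32}.
\end{equation}

Let $3\mathcal Q$ be the concentric cube of side $3r$. Outside an event of probability $\lesssim r^4\Lambda^{-1/400}$, the following three statements hold.
\begin{enumerate}
\item Every point of $\mathcal Q$ with $s_0\le\theta$ is within $\theta$ of a good point. Indeed, $s_0\le2\theta$ on a ball of radius $\tau^C\theta$ around it. Integrate \eqref{notgood} over $3\mathcal Q$ and apply Markov's inequality.
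\item $\int_{3\mathcal Q\cap\mathcal S}|\nabla^2k|^8\le\Lambda^{33}$. This follows from \eqref{second}.
\item No left eigenvalue is within $3\Lambda^2\theta=3r/\Lambda$ of $\partial\mathcal Q$. This holds because their intensity in $w$ is $\lesssim1$.
\end{enumerate}

Suppose that (a) fails, and let $w_1$ be a good point given by (1). Lemma \ref{grad} shows that $3\mathcal Q\subset\mathcal S$. By (2) and Morrey's inequality, the oscillation of $\nabla k$ on $3\mathcal Q$ is at most $Cr^{1/2}\Lambda^{33/8}\le1/(2\Lambda)$. Therefore $|k(w)-k(w')|\ge|w-w'|/(2\Lambda)$ on $3\mathcal Q$. By the contraction principle, $k$ has a zero within $2\Lambda^2\theta$ of $w_1$. By (3) this zero lies in $\mathcal Q$, and (b) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mth2}]
Place a grid of mesh about $h$ in each box. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,\frac14]$ and to $0$ beyond $\frac12$. Put
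$$I_{\mathcal Q}=1-\prod_w\big(1-\chi(s_0(w)/\theta)\big),$$
the product being over the grid of $\mathcal Q$. On the event of Lemma \ref{grad}, for either matrix, $I_{\mathcal Q}=1$ whenever $\mathcal Q$ contains a left eigenvalue. By Lemmas \ref{dich} and \ref{bezout}, $I_{\mathcal Q}(W)$ differs from the number of left eigenvalues of $W$ in $\mathcal Q$ by at most $r^4\Lambda^{-c}$ in $L^1$.

Next fix $\mathcal Q$. Form the vector of the values of $s_0,s_1,k$ on its grid. Clip $s_0$ and $s_1$ smoothly outside $[2h,2]$, and cut $k$ off smoothly where $s_1\le2h$. This vector has $O(h^{-4})$ coordinates. Apply \eqref{lind} to mollified indicator functions of it. By Strassen's theorem, $V$ and $W$ can be coupled so that the two vectors differ by at most $h$ in each coordinate, except with probability $n^{-1/4}$. We work on this event and on the events of Lemmas \ref{grad} and \ref{dich}.

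In case (a) of Lemma \ref{dich} we get $I_{\mathcal Q}(V)=0$, so $V$ has no left eigenvalue in $\mathcal Q$. In case (b), Lemma \ref{grad} shows that throughout $\mathcal Q$
$$s_1(V)\ge1/(4\Lambda),\qquad|k(V)-k(W)|\le\tau^{-C}\Lambda^2h<\theta .$$
Thus $k(V)$ is continuous on $\mathcal Q$ and has degree $\pm1$ on $\partial\mathcal Q$. So $V$ has a left eigenvalue in $\mathcal Q$, and $I_{\mathcal Q}(V)=1$.

Hence $I_{\mathcal Q}(V)$ is the indicator that $\mathcal Q$ contains a left eigenvalue of $V$, except with probability $r^4\Lambda^{-c}$.

Put $Z=n^{-2}\sum I_{\mathcal Q}$, summed over the $O(n^2r^{-4})$ boxes of $\Omega$. We have shown that $\E|Z(V)-n^{-2}N_n^\gamma(\Omega)|=O(\Lambda^{-c})$. By Theorem \ref{mth1}, also $\E|Z(W)-\mu(\Omega)|=O(\Lambda^{-c})$. Finally apply \eqref{lind} to $F=((Z-\mu(\Omega))^2+h^2)^{1/2}$. This gives $\E|Z(V)-\mu(\Omega)|=O(\Lambda^{-c})$, which proves the estimate. The last statement of the theorem follows by letting $\Omega_0$ exhaust $\mathcal E\setminus\mathbb R$.
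\end{proof}

\end{document}
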